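# The Computational Limits of Relative Entropy Prior Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relative entropy prior sensitivity (Ho, 2020) bounds a posterior mean as the marginal prior of $k$ parameters ranges over a relative entropy ball. We determine how hard this bound is to compute in models with an isotropic Gaussian prior and a smooth, strongly log-concave likelihood, where estimation itself is easy. If the parameter of interest is one of the $k$, the bound can be computed in polynomial time for any radius up to one, with small tolerances in the value and the radius. If it is not, then at Ho's rule-of-thumb radius and for large $k$, accuracy of one posterior standard deviation can require $(ck)^{k/2}$ model evaluations, and the problem is NP-hard. For moderate radii and under a centering condition, the optimal worst-case error after $n\ge C^k$ evaluations is of order $n^{-2/k}/(k\log k+\log n)$ times the normalized radius. In this class, the Monte Carlo rate is attainable if and only if $k\le4$.

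# 1 Introduction

A researcher who has estimated a Bayesian model would like to know what the estimates would have been under other plausible priors. How much more computation does this take? Ho (2020) gives an encouraging answer. His method, *relative entropy prior sensitivity* (REPS), reduces a search over a nonparametric set of priors to one equation in one unknown. In his applications it takes roughly as long as the original estimation.

This paper asks how far that experience can be turned into a guarantee. We consider a setting favorable to computation: the prior is an isotropic Gaussian that does not conflict strongly with the data, and the curvature of the log-likelihood lies between two constants. The statistic is the posterior mean of one parameter, and we distort the marginal prior of a block of $k$ parameters. The cost depends on whether the parameter of interest belongs to the block.

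If it does not, the problem is much harder than estimation. Theorem 1 gives the optimal worst-case error after $n$ evaluations of the model,

$$\frac{\mathcal R}{B}\cdot\frac{n^{-2/k}}{k\log(ek)+\log n},$$

up to constants that do not depend on the dimension. Here $\mathcal R$ is the radius and $B$ is the marginal data density divided by the maximum of the marginal likelihood. The theorem covers $\mathcal R/B$ between a constant and order $k\log(ek)$. Its upper bound needs $n\ge C^k$ and a centering condition, and it counts evaluations but not arithmetic.

Theorem 2 concerns the larger radius prescribed by Ho's rule of thumb. For large $k$, locating the worst-case mean or quantile to within one posterior standard deviation takes $(ck)^{k/2}$ evaluations. The problem for the mean is NP-hard when the likelihood is given by a formula. Both theorems hold for log-likelihoods whose Hessian is arbitrarily close to constant, and when only one parameter lies outside the block.

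If the parameter of interest belongs to the block, Theorem 3 gives a polynomial-time algorithm for any $\mathcal R\le1$, with small tolerances in the bound and the radius. This covers distortions of the entire prior. Thus holding the prior of a single parameter fixed, which shrinks the set of priors, can make a tractable problem intractable.

**Related literature.** Gustafson and Wasserman (1995) and Owhadi et al. (2015) study how large prior sensitivity can be. Odnoblyudova et al. (2026a,b) identify computation as the main obstacle to global sensitivity analysis. They respond by using the Fisher divergence, and obtain Monte Carlo rates for parametric classes and fixed sieves. Hardness of posterior bounds is known for discrete credal networks (de Campos and Cozman, 2005). We know of no earlier lower bound or polynomial-time guarantee for REPS.

Our lower bounds hide a bump where the algorithm does not look. This is a standard device, which gives the rate $n^{-2/k}$ for optimizing a twice differentiable function (Novak, 1988). The priors that exploit the bump are contaminations, as in Berger and Berliner (1986). The closest rates are those of Holzmüller and Bach (2025) for log-partition functions of smooth non-log-concave densities, with constants that depend on the dimension. Like them, we combine a surrogate function with Monte Carlo. Duchi and Namkoong (2021) and Li (2026) bound the number of independent draws needed to estimate worst-case expectations over divergence balls. Our bounds allow adaptive evaluations, hold for strongly log-concave posteriors, and are sharp jointly in the dimension, radius and number of evaluations. Our polynomial-time algorithm uses log-concave integration (Lovász and Vempala, 2006; Kook and Vempala, 2024) as a subroutine.

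**Outline.** Section 2 states the problem and Section 3 constructs two examples. Section 4 gives the lower bounds and the optimal rate, and Section 5 gives the algorithm. Section 6 concludes. Proofs are in the Appendix.

# 2 Relative entropy prior sensitivity

## 2.1 Setting and notation

Write $\theta=(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$, where $x$ is the block whose prior is distorted. The prior is $\pi=\mathcal N(\mu,TI)$ with $T\ge1$, the likelihood is $L=e^{-V}$, and the posterior is $p$. Parameters are measured in units of their standard errors, so $T$ plays the role of the sample size. Define

$$\ell(x)=\int L(x,y)\,\pi(y)\,dy,\qquad B=\mathbb E_\pi[\ell].$$

Fix $\kappa>1$. We call the model *regular* if $V$ is twice continuously differentiable and

$$I\preceq\nabla^2V\preceq\kappa I,\qquad \max\ell=\ell(0)=1,\qquad |\mu_x|^2\le4Tk. \tag{2.1}$$

The second condition fixes the origin and the scale of $L$. The third excludes strong conflict between prior and data. Every coordinate has posterior standard deviation between $(\kappa+1)^{-1/2}$ and $1$.

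The parameter of interest $\gamma$ is a coordinate of $\theta$, and $\gamma^*(x)=\mathbb E_p[\gamma\mid x]$. The problem is *own-block* if $\gamma$ is a coordinate of $x$, and *cross-block* if it is a coordinate of $y$.

## 2.2 Setup

A distortion $M(x)\ge0$ is *feasible* if $\mathbb E_\pi[M]=1$ and $\mathbb E_\pi[M\log M]\le\mathcal R$. The REPS upper bound (Ho, 2020, Sections 2.2 and 2.4) is

$$U(\mathcal R)=\sup_{M\text{ feasible}}\frac{\mathbb E_\pi[M\ell\gamma^*]}{\mathbb E_\pi[M\ell]}. \tag{2.2}$$

Similarly, $U_q(\mathcal R)$ is the supremum of the distorted posterior $q$-quantile of $\gamma$, which is the upper edge of a robust error band.

An algorithm knows $\pi$, $\mathcal R$ and the class of models. A *query* selects $x$ and returns the whole function $L(x,\cdot)$. It therefore reveals at least as much as a likelihood evaluation. Our own algorithms use only $\ell(x)$ and $\gamma^*(x)$, the quantities required by Ho's sequential Monte Carlo algorithm. Queries may be adaptive and random. An algorithm has *error* $\varepsilon$ on a class if, in every model of the class, its output is within $\varepsilon$ of the target with probability at least $3/4$.

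## 2.3 Solution

For bounded $g$, let $G(g)=\sup_M\mathbb E_\pi[Mg]$ over feasible $M$. For $\mathcal R>0$, the standard duality formula (Hansen and Sargent, 2001; Ahmadi-Javid, 2012) is

$$G(g)=\inf_{\tau>0}F_g(\tau),\qquad F_g(\tau)=\tau\mathcal R+\tau\log\mathbb E_\pi[e^{g/\tau}]. \tag{2.3}$$

Put $g_t=\ell(\gamma^*-t)$ and $Z=\inf_M\mathbb E_\pi[M\ell]$. By (2.2),

$$G(g_t)\ge Z(U-t)\ \text{ if }t<U,\qquad G(g_t)\le-Z(t-U)\ \text{ if }t>U. \tag{2.4}$$

Computing $U$ therefore amounts to finding where $G(g_t)$ changes sign. The remaining difficulty is the expectation in (2.3).

# 3 Two illustrative examples

Both examples are cross-block. Set $\mu=0$, $v=(1+\kappa)/2$ and $\sigma^2=1/(v+1/T)$, and let $Y\sim\mathcal N(0,\sigma^2)$. The *Gaussian model* has $L\propto e^{-v|\theta|^2/2}$ and $B=B_0\equiv(1+vT)^{-k/2}$. In it, no distortion of the prior of $x$ changes the posterior of $\gamma$. We perturb this model to

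$$L(\theta)\propto\exp\left[-\tfrac v2|\theta|^2+h(x)\tanh(\gamma/s)\right]. \tag{3.1}$$

In this section, $\eta>0$ is a small constant. It and $c>0$ depend only on $\kappa$.

## 3.1 Example 1: a hidden interaction

Fix a smooth radial function $\chi$ with values in $[0,1]$ that equals one for $|x|\le1/2$ and zero for $|x|\ge1$. We use the same radial profile in every dimension. For a center $z$ and radius $\rho>0$, take

$$h(x)=\eta\rho^2\chi\left(\frac{x-z}{\rho}\right),\qquad s=\max\{1,\rho\},$$

and divide (3.1) by $\mathbb E[e^{h(x)\tanh(Y/s)}]$.

**Lemma 1.** *This model is regular and has the same $\ell$ as the Gaussian model. The two likelihoods agree for $|x-z|\ge\rho$. Moreover, $0\le\gamma^*\le\min\{\rho,\rho^2\}$ everywhere, and $\gamma^*\ge c\min\{\rho,\rho^2\}$ for $|x-z|\le\rho/2$.*

The marginal posterior of $x$ contains no information about $z$. Nevertheless, a prior that adds mass near $z$ raises the posterior mean of $\gamma$.

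## 3.2 Example 2: pairwise interactions

Take a graph on $k$ vertices, each of degree three. Let $a_0>0$ be a constant with $2va_0^2\le1/20$. Let $\varsigma$ be an odd, twice continuously differentiable piecewise polynomial with $|\varsigma|\le1$ and $\varsigma=1$ on $[a_0,\infty)$. In (3.1), take

$$h(x)=\eta\sum_{\text{edges }ij}\frac{1-\varsigma(x_i)\varsigma(x_j)}2,\qquad s=\sqrt k.$$

The sum is multilinear in the $\varsigma(x_i)$, so $\max h/\eta$ is the size of the maximum cut.

**Lemma 2.** *This model is regular, $\gamma^*\ge0$, and $|\gamma^*(x)-\sqrt k\,\omega(x)|\le1$, where $\omega(x)$ solves $\omega\cosh^2\omega=\sigma^2h(x)/k$.*

# 4 Quantifying the cost of computation

## 4.1 Intuition

An algorithm with $n$ queries leaves unexamined some ball of radius about $n^{-1/k}$ near the mode. Example 1 raises $\gamma^*$ by about $n^{-2/k}$ on that ball. Define

$$H_0=k\log(ek),\qquad H=H_0+\log n.$$

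The posterior probability of the ball is at least $e^{-CH}$, so giving it posterior weight $a\le1/2$ costs relative entropy of order at most $aBH$. We can therefore afford $a$ of order $\mathcal R/(BH)$. The product of this weight and the height of the bump turns out to be the optimal error.

## 4.2 Optimal error

**Theorem 1.** *Fix $\kappa>1$ and $b\ge1$. Let $d>k\ge1$, $T\ge1$ and $1/b\le\beta\le bH_0$. Consider the regular cross-block models with*

$$|\gamma^*(0)-\mathbb E_p[\gamma]|\le b, \tag{4.1}$$

*and set $\mathcal R=\beta B$. There are constants $c,C,C_*>0$, depending only on $\kappa$ and $b$, such that:*

*(a) For every $n\ge1$, any algorithm for $U(\mathcal R)$ with at most $n$ queries has error at least $c\beta n^{-2/k}/H$.*

*(b) For every $n\ge C_*^k$, some algorithm with at most $n$ queries has error at most $C\beta n^{-2/k}/H$.*

Condition (4.1) says that the posterior mean is not far from the conditional mean at the peak of $\ell$. For fixed $k$, the optimal rate is $n^{-2/k}/\log n$. Hence an error of order $n^{-1/2}$ is attainable exactly when $k\le4$.

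The proof also shows that $0\le U-\mathbb E_p[\gamma]\le C\beta/H_0$ throughout the class. Consequently, no algorithm with at most $e^k$ queries improves by more than a constant factor on reporting the original posterior mean as the bound.

## 4.3 Rule-of-thumb radius

For the Gaussian model with $k>1$, Ho's rule of thumb (his equation (4.4)) gives

$$\mathcal R=r\,1.6^k(vT)^{-k/2}, \tag{4.2}$$

and he regards $r<0.05$ as small. The rule gives the same radius in Example 1, because the marginal prior and posterior of $x$ are unchanged.

**Theorem 2.** *Fix $\kappa>1$, $r>0$ and $q\in(0,1)$, and let $\mathcal R$ be given by (4.2). There are $c>0$ and $k_0$, depending only on these three numbers, such that:*

*(a) Let $d>k\ge k_0$, $T\ge1$ and $1\le\varepsilon\le c\sqrt k$. Any algorithm with error $\varepsilon$ for $U(\mathcal R)$, or for $U_q(\mathcal R)$, on the regular cross-block models needs at least $(c\sqrt k/\varepsilon)^k$ queries.*

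*(b) With $d=k+1$ and $T$ fixed, it is NP-hard to compute $U(\mathcal R)$ to within $c\sqrt k$ in Example 2, given the graph.*

In Example 1, an exact posterior draw can be simulated with one query: draw $x$ from its known Gaussian marginal, then draw $y$ given $x$. Theorems 1(a) and 2(a) therefore also cover methods that use posterior draws, with each draw counted as a query. These include importance sampling and Ho's approximate REPS, whatever approximating functions are fitted.

# 5 Implementation for the own-block problem

In the own-block problem we may take $\gamma=x_k$, so that $g_t=\ell(x)(x_k-t)$. The worst-case prior is proportional to $e^{\lambda g_t}\pi$ and need not be log-concave. However, the positive and negative parts $g_t^+$ and $g_t^-$ are each log-concave. Write

$$1-\mathbb E_\pi[e^{\lambda g_t}]=N(t,\lambda)-P(t,\lambda), \tag{5.1}$$

where

$$N=\mathbb E_\pi\left[1-e^{-\lambda g_t^-}\right],\qquad P=\sum_{j\ge1}\frac{\lambda^j}{j!}P_j(t),\qquad P_j(t)=\mathbb E_\pi\left[(g_t^+)^j\right].$$

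Each $P_j$ is the integral of a log-concave function. So is $N$, because $u\mapsto\log(1-\exp(-e^u))$ is increasing and concave.

**Algorithm 1: Own-block REPS**

1. Form a grid of values of $t$ and $\log\lambda$.
2. At each grid point, compute estimates $\widehat N$ and $\widehat P$ by log-concave integration, truncating the series for $P$.
3. Return the smallest $t$ for which $\widehat N-\widehat P\ge1-e^{-\mathcal R}$ at some $\lambda$.

**Theorem 3.** *Fix $\kappa>1$. For every regular own-block model, $0<\mathcal R\le1$ and $0<\varepsilon\le1/2$, Algorithm 1 can be tuned so that its output satisfies*

$$U(\mathcal R)\le\widehat U\le U\big((1+\varepsilon)\mathcal R\big)+\varepsilon$$

*with probability at least $3/4$. The numbers of queries and arithmetic operations are polynomial in $k$, $T$, $1/\varepsilon$ and $\log(1/\mathcal R)$.*

When $k=d$, a query is an ordinary likelihood evaluation. The radius (4.2) is covered whenever $r\le1$ and $T\ge3$. The tolerance in the radius does not explain the contrast with Section 4. Those lower bounds hold with the same tolerance, since the upper bounds on $U$ used to prove them are valid at every radius.

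# 6 Conclusion

In regular models, the sensitivity of a posterior mean to the entire prior can be computed in polynomial time. Its sensitivity to the prior of other parameters can require a superexponential number of evaluations. Integrating out the parameter of interest replaces a linear objective by a conditional mean, which log-concavity does not make concave.

Ho's application to Smets and Wouters (2007) distorts blocks of four parameters and studies a statistic that also depends on the others. That model is outside our class, and we make no claim about its numerical results. Within our class, four is the largest block size for which the Monte Carlo rate can be guaranteed. Such a guarantee for larger blocks needs further assumptions on $\gamma^*$.

# References

Ahmadi-Javid, A. (2012). Entropic Value-at-Risk: A New Coherent Risk Measure. *Journal of Optimization Theory and Applications 155*(3), 1105–1123.

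Berger, J. and L. M. Berliner (1986). Robust Bayes and Empirical Bayes Analysis with $\epsilon$-Contaminated Priors. *Annals of Statistics 14*(2), 461–486.

Berman, P. and M. Karpinski (1999). On Some Tighter Inapproximability Results. *Proceedings of ICALP*.

Brascamp, H. J. and E. H. Lieb (1976). On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems. *Journal of Functional Analysis 22*(4), 366–389.

de Campos, C. P. and F. G. Cozman (2005). The Inferential Complexity of Bayesian and Credal Networks. *Proceedings of IJCAI*.

Duchi, J. and H. Namkoong (2021). Learning Models with Uniform Performance via Distributionally Robust Optimization. *Annals of Statistics 49*(3), 1378–1406.

Grötschel, M., L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Gustafson, P. and L. Wasserman (1995). Local Sensitivity Diagnostics for Bayesian Inference. *Annals of Statistics 23*(6), 2153–2167.

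Hansen, L. P. and T. J. Sargent (2001). Robust Control and Model Uncertainty. *American Economic Review 91*(2), 60–66.

Ho, P. (2020). Global Robust Bayesian Analysis in Large Models. Federal Reserve Bank of Richmond Working Paper 20-07. Published in *Journal of Econometrics* (2023). Section and equation numbers refer to the working paper.

Holzmüller, D. and F. Bach (2025). Convergence Rates for Non-Log-Concave Sampling and Log-Partition Estimation. *Journal of Machine Learning Research 26*.

Kook, Y. and S. S. Vempala (2024). Sampling and Integration of Logconcave Functions by Algorithmic Diffusion. arXiv:2411.13462.

Li, Y. (2026). Sample Average Approximation for Distributionally Robust Optimization with $\phi$-Divergences. arXiv:2604.10855.

Lovász, L. and S. Vempala (2006). Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization. *Proceedings of FOCS*.

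Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

Odnoblyudova, A., C. Dellaporta, and F.-X. Briol (2026a). A Computationally-Tractable Measure of Global Sensitivity for Sampling-Based Bayesian Inference. arXiv:2605.28099.

Odnoblyudova, A., C. Dellaporta, and F.-X. Briol (2026b). FDsens+: Tractable Bayesian Global Sensitivity with Nonparametric Neighbourhoods. arXiv:2612.38941.

Owhadi, H., C. Scovel, and T. Sullivan (2015). On the Brittleness of Bayesian Inference. *SIAM Review 57*(4), 566–582.

Smets, F. and R. Wouters (2007). Shocks and Frictions in US Business Cycles: A Bayesian DSGE Approach. *American Economic Review 97*(3), 586–606.

# Appendix

## A Proofs

The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities fixed at the start of the relevant statement.

### A.1 Preliminaries

We use four standard facts about a density $e^{-\Psi}$ on $\mathbb R^m$. The first two are in Brascamp and Lieb (1976), and the last two follow from integration by parts.

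- If $\Psi$ is convex, the marginals are log-concave.
- If $\nabla^2\Psi\succeq I$, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ (the Poincaré inequality).
- If $\Psi$ is $a$-strongly convex, the mean squared distance from the mode is at most $m/a$.
- If $\nabla^2\Psi\preceq aI$, each coordinate has variance at least $1/a$ (the Cramér–Rao bound).

We also use the entropy inequality $\mathbb E_\pi[Mf]\le\mathbb E_\pi[M\log M]+\log\mathbb E_\pi[e^f]$.

**Lemma 3.** *In a regular model, $W=-\log\ell$ satisfies $I\preceq\nabla^2W\preceq\kappa I$. Hence $e^{-\kappa|x|^2/2}\le\ell(x)\le e^{-|x|^2/2}$. Also $|\nabla\gamma^*|\le C$ and $\|\nabla^2\gamma^*\|\le C$.*

*Proof.* The function $\ell(x)e^{|x|^2/2}$ is a marginal of a log-concave function, so $\nabla^2W\succeq I$. For a unit vector $u\in\mathbb R^k$, put $\xi=\partial_uV-\mathbb E_p[\partial_uV\mid x]$. With moments taken under $p(\cdot\mid x)$, we have $\partial_u^2W=\mathbb E[\partial_u^2V]-\mathbb E[\xi^2]\le\kappa$.

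The claims about $\gamma^*$ are trivial in the own-block case. In the cross-block case,

$$\partial_u\gamma^*=-\operatorname{Cov}(\gamma,\xi),\qquad\partial_u^2\gamma^*=\operatorname{Cov}(\gamma,\xi^2-\partial_u^2V).$$

Since $\xi$ is $\kappa$-Lipschitz in $y$, the Poincaré inequality gives $\operatorname{Var}\gamma\le1$, $\mathbb E[\xi^2]\le\kappa^2$ and $\operatorname{Var}(\xi^2)\le4\kappa^4$. Cauchy–Schwarz completes the proof. □

**Lemma 4.** *Let $A\subset\mathbb R^k$ have $\pi(A)>0$, let $0<\alpha<1$, and put $M=1-\alpha+\alpha\mathbf 1_A/\pi(A)$. Then*

$$\mathbb E_\pi[M\log M]\le\alpha\left[1+\log\left(1+\frac{\alpha}{\pi(A)}\right)\right],\qquad\pi(A)\ge Bp(A).$$

*The distorted posterior is a mixture of $p(\cdot\mid A)$ and $p$, with odds at least $\alpha\inf_A\ell/B$ in favor of the first.*

*Proof.* Off $A$, $\log M<0$. On $A$, $M\le1+\alpha/\pi(A)$. The relative entropy is therefore at most $(\pi(A)+\alpha)\log(1+\alpha/\pi(A))$, and $\log(1+u)\le u$ gives the first claim. The second follows from $\ell\le1$. By Bayes' rule the odds equal $\alpha\mathbb E_\pi[\ell\mid A]/((1-\alpha)B)$. □

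### A.2 The examples

Put $\varphi(x,\gamma)=h(x)\tanh(\gamma/s)$. In both examples,

$$\|\nabla^2h\|\le C\eta,\qquad|\nabla h|\le C\eta s,\qquad0\le h\le C\eta s^2.$$

For Example 2 this uses the bounded degree. Thus $\|\nabla^2\varphi\|\le C\eta$. For small $\eta$, the conditional posterior of $\gamma$, which is proportional to $\exp[-\gamma^2/(2\sigma^2)+\varphi]$, is 1-strongly log-concave. Integration by parts gives

$$\gamma^*(x)=\frac{\sigma^2h(x)}s\,\mathbb E_p\left[\operatorname{sech}^2(\gamma/s)\mid x\right]\ge0. \tag{A.1}$$

*Proof of Lemma 1.* Let $\Lambda(x)=\log\mathbb E[e^{\varphi(x,Y)}]$. Then $\partial_u^2\Lambda=\mathbb E_p[\partial_u^2\varphi\mid x]+\operatorname{Var}_p(\partial_u\varphi\mid x)$, so $\|\nabla^2\Lambda\|\le C\eta$ by the Poincaré inequality. Hence $\|\nabla^2V-vI\|\le(\kappa-1)/2$ for small $\eta$. Dividing by $e^\Lambda$ makes $\ell=e^{-v|x|^2/2}$, and $\varphi=\Lambda=0$ for $|x-z|\ge\rho$.

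By (A.1), $\gamma^*\le\rho^2/s=\min\{\rho,\rho^2\}\le s$. Chebyshev's inequality then gives $p(|\gamma|\le3s\mid x)\ge3/4$, so (A.1) yields $\gamma^*\ge ch/s$. □

*Proof of Lemma 2.* The Hessian bound was shown above. The function $\ell$ is even and log-concave, so it is maximized at zero. The first-order condition shows that the conditional mode of $\gamma$ is $\sqrt k\,\omega(x)$, and the conditional mean is within one of the mode. □

### A.3 Lower bounds

**Hiding the interaction.** Suppose $(S/(4\rho))^k\ge8n$. A maximal $2\rho$-separated subset of $\{|x|\le S/2\}$ has at least $8n$ points, by comparing volumes. The open balls of radius $\rho$ around these points are disjoint and lie in $\{|x|\le S\}$.

Run an algorithm with $n$ queries and error $\varepsilon$ on the Gaussian model. Some ball is queried with probability at most $1/8$. Place Example 1 on that ball. Using the same random numbers in both models, the outputs agree with probability at least $7/8$. With probability at least $3/8$, they agree and are accurate in both models. Therefore *the targets in the two models differ by at most $2\varepsilon$*. Below, $A$ is the concentric ball of radius $\rho/2$, which contains a cube of side $\rho/\sqrt k$.

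*Proof of Theorem 1(a).* Take $S=1$ and $\rho=(8n)^{-1/k}/4$. Both models satisfy (4.1), by Lemma 1, and have the same $B$. The posterior of $x$ is $\mathcal N(0,\sigma^2I)$, so

$$\log(1/p(A))\le k\log(C\sqrt k/\rho)\le CH.$$

Apply Lemma 4 with $\alpha=aB$ and $a=c_0\beta/H$. For a small constant $c_0$, we have $a\le1/2$ and the relative entropy is at most $CaBH\le\mathcal R$. The odds are at least $ae^{-\kappa/2}$. Lemma 1 then gives $U\ge ca\rho^2\ge c\beta n^{-2/k}/H$, while $U=0$ in the Gaussian model. □

*Proof of Theorem 2(a).* Take $S^2=k/(5v)$, so that $\ell\ge e^{-k/10}$ for $|x|\le S$. Take $\rho=D\varepsilon$ for a constant $D\ge1$ chosen below, and suppose $8n\le(S/(4\rho))^k$.

Let $\alpha=B_0e^{k/5}$, which is less than one because $B_0\le2^{-k/2}$. Since $\log(1/p(A))\le CH_0$, Lemma 4 bounds the relative entropy by

$$CH_0e^{k/5}B_0\le r\,1.6^kB_0\le\mathcal R \tag{A.2}$$

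for large $k$. The odds are at least $e^{k/10}$.

By Lemma 1, $\gamma^*\ge c_1\rho$ on $A$ for a constant $c_1$. Thus $U\ge c_1\rho/2$. By Chebyshev's inequality, the distorted probability of $\{\gamma\le c_1\rho/2\}$ is at most $e^{-k/10}+4/(c_1\rho)^2$. This is less than $q$ for large $D$ and $k$, so $U_q\ge c_1\rho/2$ as well.

In the Gaussian model, $U=0$ and $U_q$ is the $q$-quantile of $Y$. For large $D$, both gaps exceed $2\varepsilon$, a contradiction. Hence $8n>(S/(4D\varepsilon))^k$. □

*Proof of Theorem 2(b).* Take $\eta\le1/30$. Let $\iota\in\{-1,1\}^k$ be a maximum cut and put $A=\{x:a_0\le\iota_ix_i\le2a_0\text{ for all }i\}$. On $A$, $\omega(x)$ attains its maximum $\omega^*\le1/20$.

Apply Lemma 4 with $\alpha=B_0e^{k/5}$. Its second inequality, used in the Gaussian model, gives $\pi(A)\ge B_0e^{-Ck}$. So (A.2) again shows feasibility. Up to a constant factor,

$$\ell(x)=e^{-v|x|^2/2}\,\mathbb E[e^{\varphi(x,Y)}],$$

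and the expectation lies in $[1,e^{3\eta k/2}]$. The odds are therefore at least $\exp[k(1/5-2va_0^2-3\eta/2)]\ge e^{k/10}$. Lemma 2 now gives $|U-\sqrt k\,\omega^*|\le2$.

The maximum cut equals $k\omega^*\cosh^2\omega^*/(\sigma^2\eta)$. An estimate of $U$ to within $c\sqrt k$ thus determines it to within $C(ck+\sqrt k)$. Berman and Karpinski (1999) show that, for some $c_2>0$, it is NP-hard to determine the maximum cut of a 3-regular graph on $k$ vertices to within $c_2k$. Take $c$ small. □

### A.4 Upper bound

Put $w=\ell^{3/4}$ and $\bar w=e^{-3|x|^2/8}$. Then $w\le\bar w\le1$, and $\bar w$ is known to the algorithm.

**Lemma 5.** *Under the assumptions of Theorem 1, for every feasible $M$ and each fixed $a>0$:*

*(i) $\mathbb E_\pi[\bar w^a]\le C_a^kB$;*

*(ii) $\mathbb E_\pi[|M-1|w]\le C\mathcal R/H_0$;*

*(iii) $\mathbb E_\pi[M\ell]\ge cB$.*

*Proof.* (i) By (2.1), $|x-\mu_x|^2/(2T)\le|x|^2/T+4k$. With Lemma 3, this gives $c^kT^{-k/2}\le B\le T^{-k/2}$. Bounding the prior density by its maximum gives $\mathbb E_\pi[\bar w^a]\le C_a^kT^{-k/2}$.

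(ii) Under the density proportional to $p(x)e^{-u|x|^2/2}$, the Cramér–Rao bound gives $\mathbb E|x|^2\ge k/(\kappa+1+u)$. This expectation equals $-2\partial_u\log\mathbb E_p[e^{-u|x|^2/2}]$. Integrating in $u$ yields

$$\mathbb E_\pi[\ell^{1+u}]\le B\,\mathbb E_p[e^{-u|x|^2/2}]\le B\left(1+\frac u{\kappa+1}\right)^{-k/2}. \tag{A.3}$$

For $j\ge2$ we have $3j/4-1\ge j/4$. So $\mathbb E_\pi[w^j]\le B(1+j)^{-c_1k}$ with $c_1=1/(8(\kappa+1))$.

Let $f(M)=M\log M-M+1$. Young's inequality gives $u|M-1|\le f(M)+e^u-1-u$ for $u\ge0$. Therefore

$$\lambda\,\mathbb E_\pi[|M-1|w]\le\mathcal R+B\sum_{j\ge2}\left(\frac{e\lambda}{j(1+j)^{c_1k/j}}\right)^j.$$

Expanding the exponential,

$$j(1+j)^{c_1k/j}\ge c_1k\log(1+j)+\frac{c_1^2k^2\log^2(1+j)}{2j}\ge cH_0.$$

For the last step, use the first term if $j\ge\sqrt k$ and the second otherwise. Taking $\lambda$ to be a small multiple of $H_0$ makes the sum at most one. Since $B\le b\mathcal R$, (ii) follows.

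(iii) We have $f(M)\ge(1-M)_+^2/2$. By Cauchy–Schwarz and (A.3),

$$\mathbb E_\pi[(1-M)_+\ell]\le B\sqrt{2bH_0}\left(1+\frac1{\kappa+1}\right)^{-k/4}.$$

This is at most $B/2$ once $k$ exceeds a constant, which proves (iii) for such $k$.

For each remaining $k$, put $D=bH_0+1$. The entropy inequality gives $\lambda\mathbb E_\pi[M\ell]\ge-\log\mathbb E_\pi[e^{-\lambda\ell}]-\mathcal R$. Since $B\le T^{-k/2}$, it suffices to find a constant $\lambda$ with $-\log\mathbb E_\pi[e^{-\lambda\ell}]\ge DT^{-k/2}$ for all $T\ge1$.

If $T\ge S^2$ and $\lambda\ge e^{\kappa S^2/2}$, the left side is at least $(1-e^{-1})\pi(|x|\le S)\ge cS^kT^{-k/2}$. Fix $S$ with $cS^k\ge D$. For $T\le S^2$, we have $\mathbb E_\pi|x|^2\le5kS^2$, so $\mathbb E_\pi[e^{-\lambda\ell}]\to0$ uniformly as $\lambda\to\infty$. A large constant $\lambda$ covers both cases. □

*Proof of Theorem 1(b).* Lemma 3 and (4.1) give $\ell|\gamma^*-\mathbb E_p\gamma|\le Cw$. Since $\mathbb E_\pi[\ell(\gamma^*-\mathbb E_p\gamma)]=0$, Lemma 5 yields

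$$0\le U-\mathbb E_p[\gamma]\le C\beta/H_0\le C.$$

Thus $U$ lies in the interval $\mathcal I=[\gamma^*(0)-C,\gamma^*(0)+C]$, which is known after one query. For $t\in\mathcal I$, we have $|g_t|\le Cw$.

**Step 1: a surrogate.** Let $0<\delta_1\le1/2$ and $S^2=16\log(1/\delta_1)$. For each integer $j\ge0$ with $2^j\le2S$, take a $4^j\sqrt{\delta_1}$-net of the ball of radius $2^j$. Because $S\sqrt{\delta_1}\le3$, this net needs at most $(C2^{-j}/\sqrt{\delta_1})^k$ points. At each point, $k+1$ queries give the values of $W$ and $\gamma^*$, and their gradients to any desired accuracy. The total number of queries is at most $(C/\delta_1)^{k/2}$.

For $|x|\le S$, use the smallest $j$ with $|x|\le2^j$ and expand linearly from the nearest point of that net. By Lemma 3, the resulting approximations $\widehat W$ and $\hat\gamma$ have errors at most $C\delta_1(1+|x|)^4\le C$. Set $\hat g_t=e^{-\widehat W}(\hat\gamma-t)$ there, so that

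$$|g_t-\hat g_t|\le C\delta_1(1+|x|)^5\ell\le C\delta_1w.$$

For $|x|>S$, set $\hat g_t=0$. There $|g_t|\le Ce^{-|x|^2/16}w\le C\delta_1w$.

Hence, for $C_*$ large, at most $n/2$ queries give

$$|g_t-\hat g_t|\le\delta w\quad\text{for all }t\in\mathcal I,\qquad\delta=Cn^{-2/k}\ge n^{-2}. \tag{A.4}$$

**Step 2: reduction to sign tests.** Put $\varepsilon_0=\delta\beta/H$. Suppose we can find the sign of $G(g_t)$ whenever $|G(g_t)|>C\varepsilon_0B$. By (2.4) and Lemma 5(iii), the answer is then correct whenever $|t-U|>C\varepsilon_0$. So $J=\lceil C\log n\rceil$ bisection steps on $\mathcal I$ locate $U$ to within $C\varepsilon_0$, as required.

The tests use importance sampling. Let $\nu$ be a known probability measure, and let $|\phi|\le D\bar w$, where evaluating $\phi$ takes one query. Take $\lceil\sqrt n\rceil$ draws from the law proportional to $\bar w\nu$. By Chebyshev's inequality, they estimate $\mathbb E_\nu[\phi]$ to within

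$$Dn^{-1/8}\,\mathbb E_\nu[\bar w], \tag{A.5}$$

except with probability $n^{-1/4}$. We make $O(\log^2n)$ such estimates. For $C_*$ large, they use at most $n/2$ queries and all succeed with probability at least $3/4$. For $C_*$ large we also have

$$JC^kn^{-1/16}\le\beta/H, \tag{A.6}$$

since $H\le C\log^2n$ and $\beta\ge1/b$. We now drop the subscript $t$.

**Step 3: the test when $\log n\le H_0$.** By (A.4) and Lemma 5(ii),

$$\left|G(g)-G(\hat g)-\mathbb E_\pi[g-\hat g]\right|\le C\delta\mathcal R/H_0\le C\varepsilon_0B.$$

Computing $G(\hat g)$ takes no queries. By (A.5), Lemma 5(i) and (A.6), we can estimate $\mathbb E_\pi[g-\hat g]$ to within $\varepsilon_0B$.

**Step 4: the test when $\log n>H_0$.** The function $F=F_g$ in (2.3) is convex, and $F(\tau)-\tau\mathcal R$ is nonincreasing. Moreover $F(\tau)\ge\tau\mathcal R+\mathbb E_\pi[g]$, while $G(g)\le\mathbb E_\pi[g]+C\mathcal R$ by Lemma 5(ii). Put $\tau_0=64\delta/\log n$. It follows that, for a large constant $\tau_1$,

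$$G(g)\le\min_{[\tau_0,\tau_1]}F\le G(g)+\tau_0\mathcal R\le G(g)+C\varepsilon_0B.$$

Let $\underline g=\hat g-\delta\bar w$, so that $0\le g-\underline g\le2\delta\bar w$. The set

$$\mathcal T=\{\tau\in[\tau_0,\tau_1]:\mathbb E_\pi[e^{\underline g/\tau}]\le1\}$$

is a known interval, and $F>0$ on the rest of $[\tau_0,\tau_1]$. If $\mathcal T$ is empty, report a positive sign. Otherwise it suffices to estimate $\min_{\mathcal T}F$ to within $C\varepsilon_0B$ and report the sign of the estimate.

Fix $\tau\in\mathcal T$ and let $\nu\propto e^{\underline g/\tau}\pi$. Then $d\nu/d\pi\ge e^{\underline g/\tau}$. The total variation distance between $\nu$ and $\pi$ is therefore at most

$$\mathbb E_\pi[(1-e^{\underline g/\tau})_+]\le\mathbb E_\pi[\min\{1,C\bar w/\tau\}]\le\mathbb E_\pi[(C\bar w/\tau)^{1/96}].$$

Since $1/\tau\le n^3$, Lemma 5(i) gives $\mathbb E_\nu[\bar w]\le C^kn^{1/32}B$. Now

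$$F(\tau)=F_{\underline g}(\tau)+\tau\log(1+\mathbb E_\nu[\phi]),\qquad0\le\phi=e^{(g-\underline g)/\tau}-1\le\frac{2\delta}\tau n^{1/32}\bar w.$$

The first term is known, and $\log(1+u)$ is 1-Lipschitz for $u\ge0$. By (A.5) and (A.6), we can estimate $F(\tau)$ to within $\zeta=\delta C^kn^{-1/16}B\le\varepsilon_0B/J$.

Run $J$ steps of ternary search on $\mathcal T$. At each step, estimate $F$ at the two trisection points and discard the outer third next to the larger estimate. By convexity, each step raises the minimum over the retained interval by at most $2\zeta$. At the right endpoint of the final interval, $F$ exceeds the minimum over that interval by at most $\mathcal R\tau_1(2/3)^J$. A last estimate at this endpoint has total error at most $(2J+1)\zeta+\mathcal R\tau_1(2/3)^J\le C\varepsilon_0B$. □

### A.5 The own-block algorithm

*Proof of Theorem 3.* We write "poly" for a quantity bounded by a polynomial in $k$, $T$, $1/\varepsilon$ and $\log(1/\mathcal R)$.

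**Step 1: the range of $t$.** Suppose $\mathbb E_\pi[M\log M]\le2$. The entropy inequality applied to $|x-\mu_x|^2/(4T)$ gives $\mathbb E_\pi[M|x|^2]\le CTk$. By Jensen's inequality and Lemma 3, $\mathbb E_\pi[M\ell]\ge e^{-CTk}$. In particular, $Z>0$ in (2.4). The distorted posterior mean of $e^{|x|^2/2}$ is at most $1/\mathbb E_\pi[M\ell]$, so that of $|x|^2$ is at most $CTk$. Hence $|U|\le K-1$ at all radii up to $2$, with $K=C\sqrt{Tk}$.

The grid for $t$ consists of the multiples of $\varepsilon/2$ in $[-K,K]$. Put $\zeta=c_0\varepsilon/K$ for a small constant $c_0$.

**Step 2: the integrals.** We use the following result (Lovász and Vempala, 2006; Kook and Vempala, 2024, Theorem 1.8). Suppose we can evaluate an integrable log-concave function $f$ on $\mathbb R^k$. Suppose also that we know a ball of radius $r_0$ inside its superlevel set of probability $1/8$, and a bound $r_1^2$ on the second moment about the center of that ball. Then $\int f$ can be estimated to relative error $\zeta$, with probability $3/4$, in time polynomial in $k$, $r_1/r_0$ and $1/\zeta$. Taking medians of repeated runs makes polynomially many such estimates simultaneously accurate.

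Let $f$ be the integrand of $P_j$ with $j\le\text{poly}$, or that of $N$ with $|\log\lambda|\le\text{poly}$. Then $-\log f$ is $(1/T)$-strongly convex and $f\le e^{\text{poly}}$. Let $e_k$ be the $k$th unit vector. By Lemma 3, $f\ge e^{-\text{poly}}$ on the ball of radius $1/2$ around $(t+1)e_k$ or $(t-1)e_k$, respectively. So the mode $x_0$ has norm at most poly, and the second moment about it is at most $kT$.

Shrinking that ball toward $x_0$ shows that, for $0<u\le1$, the set $\{f\ge e^{-u}\max f\}$ contains a ball of radius $u/\text{poly}$. By strong convexity, this set lies within $\sqrt{2Tu}$ of $x_0$. Comparing with $u=1$, it has probability at most $1/8$ for some $u=1/\text{poly}$. Replacing $x_0$ by a near-maximizer, found by the ellipsoid method (Grötschel et al., 1988), makes the ball explicit. The quoted result therefore applies.

**Step 3: truncation.** Let $\bar g=\max g_t\ge e^{-\text{poly}}$. The same shrinking argument, applied to $g_t^+$, shows that $\{g_t\ge\bar g/e\}$ contains a ball of radius $1/\text{poly}$ within distance poly of the origin. Its prior mass is at least $e^{-m}$ for a known integer $m\le\text{poly}$. Hence $P_m\ge(\bar g/e^2)^m$.

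Let $P^{[J]}$ be the sum of the first $J\ge m$ terms of $P$. If $P^{[J]}\le1$, then $\lambda^mP_m\le m!$, so

$$\lambda\bar g\le e^2m. \tag{A.7}$$

Since $P_j\le\bar g^{j-1}P_1$, the omitted terms then sum to at most $(\zeta/3)\lambda P_1$ for $J=\lceil C(m+\log(1/\zeta))\rceil$. In all cases, therefore, $\min\{P,1\}\le(1+\zeta/3)P^{[J]}$. After rescaling the estimates from Step 2, we may assume that, with probability $3/4$, every grid point satisfies

$$(1-\zeta)N\le\widehat N\le N,\qquad\min\{P,1\}\le\widehat P\le(1+\zeta)P. \tag{A.8}$$

**Step 4: the decay of $P$ in $t$.** Write $(g_t^+)^j\pi=e^{-\Psi}$ on $\{x_k>t\}$, and take expectations under the normalized density. Put $a=(t+1)e_k$. The function $\Psi$ is $j$-strongly convex and $|\nabla\Psi(a)|\le CjK$. The density vanishes on the boundary, so integration by parts gives

$$k=\mathbb E[(x-a)'\nabla\Psi(x)]\ge j\,\mathbb E|x-a|^2-CjK\,(\mathbb E|x-a|^2)^{1/2}.$$

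Thus $\mathbb E[x_k-t]\le CK$. By Jensen's inequality,

$$-\partial_t\log P_j=j\,\mathbb E\left[\frac1{x_k-t}\right]\ge\frac1{CK}.$$

For $-K\le t\le K-\varepsilon/2$, it follows that

$$P(t+\varepsilon/2,\lambda)\le e^{-\varepsilon/(CK)}P(t,\lambda). \tag{A.9}$$

**Step 5: correctness.** Suppose $t$ passes the test in Algorithm 1. Then $\widehat P<1$, so (A.8) gives $\widehat P\ge P$ and $N-P\ge1-e^{-\mathcal R}$. By (5.1) and (2.3), $G(g_t)\le0$. Hence $t\ge U(\mathcal R)$.

Conversely, let $U'=U((1+\varepsilon)\mathcal R)$ and take the grid point $t\in(U',U'+\varepsilon/2]$. By (2.3) and (2.4), some $\lambda>0$ satisfies

$$N-P\ge1-e^{-(1+\varepsilon)\mathcal R}\ge(1+\varepsilon/5)(1-e^{-\mathcal R}).$$

Here $\mathcal R/2\le N\le\lambda(K+1)$, and $P<1$ implies (A.7). So $|\log\lambda|\le\text{poly}$. We take the grid for $\lambda$ to cover this range with ratio $1+\zeta$.

Round $\lambda$ down to the grid and raise $t$ by $\varepsilon/2$. The function $N$ is increasing in $t$, and concave in $\lambda$ with $N(t,0)=0$. It therefore keeps at least a fraction $1-\zeta$ of its value. The function $P$ is increasing in $\lambda$ and obeys (A.9). At the new grid point, for $c_0$ small,

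$$\widehat N-\widehat P\ge(1-\zeta)^2N-(1+\zeta)e^{-\varepsilon/(CK)}P\ge(1-\zeta)^2(N-P)\ge1-e^{-\mathcal R},$$

where $N$ and $P$ are evaluated at the original $(t,\lambda)$. So $t+\varepsilon/2$ passes the test, and $\widehat U\le U'+\varepsilon$. Both grids and $J$ have polynomial size. □
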